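# A Two-Scenario Principle for Causal Allocation under Symmetric Convex Input and State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An input redundant system can produce a given output in several ways, and an allocator must choose one without knowing the future of that output. Under constraints, a choice that is harmless now may be fatal later. This paper bounds the resulting loss for every linear time-invariant system with measurable inputs whose input and state constraints are compact, convex, symmetric neighborhoods of the origin. Let $r\ge1$ be the dimension of the controllable weakly unobservable subspace, and take an arbitrary family of outputs. If any *two* of them can be produced causally within the constraints, then *all* of them can be produced by one causal allocator within the constraints dilated by $O(r\log^4(2r))$. No factor smaller than $r/2$ is valid for all systems. The result allows any amount of preview and extends to measurement feedback. For the family of all outputs admissible from rest, the two-output test is shown to reduce, up to an additive unit, to the comparison of two convex sets of dimension at most $r$. The main tool is a causal partition of unity adapted to the poles of an inner matrix.

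## 1. Introduction

A system is input redundant (IR) when distinct inputs yield the same output from the same initial state [1]. Trégouët and Kreiss [2] have studied this property for the system $\Sigma$ given by

$$\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad x(0)=x_0, \tag{1}$$

subject to

$$x(t)\in\mathcal X\subseteq\mathbb R^n,\qquad u(t)\in\mathcal U\subseteq\mathbb R^m. \tag{2}$$

They prove that redundancy survives the constraints along any trajectory that spends a time interval in their interior. They also stress that the existence of a second input does not make redundancy usable. The present paper measures how much of it is usable in real time.

The literature exploits redundancy in two ways.

1. *Static allocation* moves the input within $\operatorname{Ker}B\cap\operatorname{Ker}D$, see the survey [3]. The state is unaffected, so a decision has no later consequence and pointwise optimization loses nothing.
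2. *Dynamic allocation* also moves the state, along directions invisible from the output [4, 5]. Each decision then restricts the later ones.

Existing designs, including those that account for saturation [6], typically certify stability and steady-state optimality. A different question is whether a prescribed family of outputs can be delivered by *any* causal allocator. It is not enough that each output be feasible.

**Example 1.1.** Let $0<\varepsilon<1$ and consider

$$\dot x=x+u_a+u_b,\quad y=u_b,\quad x_0=0,\qquad |x|\le1,\quad |u_a|\le\varepsilon,\quad |u_b|\le1 .$$

The input $(\pm\varepsilon,0)$ drives the state to $\pm1$ at time $t_1=\log(1+1/\varepsilon)$, and $(0,\mp1)$ then holds it there. Hence the two outputs $y_\pm$, equal to $0$ before $t_1$ and to $\mp1$ afterwards, are feasible.

A causal allocator reaches the same state $x(t_1)$ for both. For one sign, $e=x\mp1$ therefore satisfies $|e(t_1)|\ge1$, and $\dot e=e+u_a$ afterwards. Keeping $e$ bounded requires $\|u_a\|_\infty\ge1$. The first actuator must be oversized by a factor $1/\varepsilon$.

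Here the obstruction involves only two outputs. In general, outputs may branch repeatedly, at arbitrary times and on all time scales, while the effects of earlier wrong guesses accumulate. We show that this adds at most a factor nearly linear in the dimension of the invisible dynamics.

The closest earlier results lie outside the literature on IR. Li, Shetty, Poolla and Varaiya [7] study the *price of causality* for finite-horizon resource procurement. For energy norms and linear operators, the theorems of Nehari [8] and Arveson [9] give the distance to causal operators exactly, by a formula that can be read as a test on two scenarios. The robustness margin of Glover and McFarlane [10] rests on Nehari's theorem. Passing from energy gains to peak gains costs a factor proportional to the order [11]. Finally, deducing a global solution from solutions on small subsets is the theme of finiteness principles [12]. To our knowledge, no such principle has been established for causal control under the pointwise constraints (2).

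For compact convex symmetric constraints with nonempty interior, the contributions are as follows.

1) The dilation of the constraints needed to serve an arbitrary family of outputs causally is at most $O(r\log^4(2r))$ times the dilation needed for its worst pair (Th. 4.1). This is the main result. The factor depends on $r$ alone, and it is optimal up to logarithms (Prop. 4.4).

2) One bank of linear filters, depending only on the system and its constraints, achieves this bound for all families (Th. 4.2 and Prop. 4.3). The same principle follows for measurement feedback (Cor. 4.5).

3) For the family of all outputs admissible from rest, the required dilation is bounded from both sides by a geometric index (Th. 5.1).

Sections 2 and 3 fix the setting and the definitions. Section 4 contains the general results and Section 5 treats the family of all admissible outputs. The filter bank is constructed in the appendices.

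*Notations.* Signals are measurable and locally bounded on $\mathbb R_{\ge0}$. They are extended by zero to negative times and identified when equal almost everywhere. The symbol $\|\cdot\|_\infty$ is the essential supremum of the pointwise norm. For a matrix, $|M|$ is the Hilbert–Schmidt norm, $|M|_{\rm op}$ the operator norm and $M^*$ the adjoint. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$.

## 2. Context of the study

### 2.1. Constraints

The following assumption is in force throughout.

**Assumption 1.** The sets $\mathcal X$ and $\mathcal U$ are compact, convex, symmetric about the origin, and have nonempty interior.

Let $\|\cdot\|$ be the norm on $\mathbb R^{n+m}$ whose unit ball is $\mathcal X\times\mathcal U$. A *trajectory* is a solution $w=(x,u)$ of (1) on $\mathbb R_{\ge0}$. It is *admissible* if $\|w\|_\infty\le1$, and its output is then called admissible too. The inequality $\|w\|_\infty\le\lambda$ means that (2) holds with both sets dilated by $\lambda$. Unlike in [2], inputs need not be piecewise continuous.

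### 2.2. Invisible trajectories

Let $\mathbf N$ be the space of trajectories that start from the origin and have zero output, with no constraint imposed. Let $\mathcal V$ and $\mathcal R$ be the weakly unobservable and the controllable weakly unobservable subspaces of $\Sigma$. Define

$$r:=\dim\mathcal R,\qquad \rho:=\dim(\operatorname{Ker}B\cap\operatorname{Ker}D).$$

In the taxonomy of [1], $r\ge1$ means that $\Sigma$ is IR of the 2nd or 3rd kind.

We use the following standard facts [13, Chap. 7]. Let $F$ be a friend of $\mathcal V$ and let $L\in\mathbb R^{m\times\nu}$ be injective with image $\operatorname{Ker}D\cap B^{-1}\mathcal V$. A trajectory from the origin has zero output on $[0,t]$ iff $u-Fx\in\operatorname{Im}L$ on $[0,t]$. Moreover, $\mathcal R$ is the reachable subspace of $(A+BF,BL)$. Thus $\mathbf N$ consists of the signals

$$z=(\xi,F\xi+Lv),\qquad \dot\xi=(A+BF)\xi+BLv,\quad \xi(0)=0, \tag{3}$$

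where $v$ is free, and (3) is a controllable system on $\mathcal R$. If $\rho=0$, then $BL$ is injective with image in $\mathcal R$, so that $\nu\le r$.

**Lemma 2.1.** *Fix $x_0$. To each output $y$ produced from $x_0$ one can assign a trajectory $\bar w[y]$ such that the trajectories producing $y$ form the set $\bar w[y]+\mathbf N$, and such that $y=y'$ on $[0,t]$ implies $\bar w[y]=\bar w[y']$ on $[0,t]$.*

*Proof.* Complete $L$ into an invertible matrix $[L\ L']$ and write $u=Fx+Lv+L'v'$. Two trajectories from $x_0$ have the same output on $[0,t]$ iff they have the same $v'$ there. Let $\bar w[y]$ be the trajectory with $v=0$ and with the signal $v'$ determined by $y$. ∎

## 3. A framework for causal allocation

The initial state $x_0$ is fixed.

**Definition (Demand).** A *demand* consists of a nonempty set $\mathbf D$ of *scenarios*, an output $y_d$ for each $d\in\mathbf D$, and equivalence relations $\sim_t$ on $\mathbf D$ for $t\ge0$, such that:

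- (D1) $d\sim_td'$ implies $d\sim_\tau d'$ for all $\tau\le t$;
- (D2) $d\sim_td'$ implies $y_d=y_{d'}$ on $[0,t]$.

The relation $d\sim_td'$ says that the two scenarios cannot yet be told apart at time $t$. No convexity, symmetry or shift invariance is required of the demand.

**Example 3.1.** Take any set of outputs and any $T\ge0$. Let $y\sim_ty'$ iff $y=y'$ on $[0,t+T]$. This is a demand *with preview $T$*. For $T=0$, only the past of the output is known.

**Definition (Causal allocator).** A *causal allocator* for $\mathbf D$ is a family $(w_d)_{d\in\mathbf D}$ of trajectories from $x_0$ such that $w_d$ has output $y_d$, and $w_d=w_{d'}$ on $[0,t]$ whenever $d\sim_td'$.

Such an allocator may be nonlinear and time-varying, and may have infinite memory.

**Definition (Margins).** The *causal margin* and the *pairwise margin* of $\mathbf D$ are

$$\kappa(\mathbf D):=\inf_{(w_d)}\ \sup_{d\in\mathbf D}\|w_d\|_\infty,\qquad \kappa_2(\mathbf D):=\sup_{d,d'\in\mathbf D}\kappa(\{d,d'\}),$$

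where the infimum runs over causal allocators and $\inf\varnothing=+\infty$.

Computing $\kappa(\{d,d'\})$ is an open-loop convex problem: find two trajectories with prescribed outputs and a common initial arc. Clearly $\kappa_2\le\kappa$.

## 4. General results

### 4.1. The two-scenario principle

**Theorem 4.1.** *There is an absolute constant $c$ such that, under Assumption 1, every system with $r\ge1$, every initial state and every demand satisfy*

$$\kappa_2(\mathbf D)\le\kappa(\mathbf D)\le c\,r\log^4(2r)\;\kappa_2(\mathbf D).$$

*If $r=0$, then $\kappa(\mathbf D)=\kappa_2(\mathbf D)$.*

The allocator behind this theorem guesses a scenario consistent with its information and considers the plan that would suit this guess. It cannot switch directly from one plan to another, because their states differ. Instead, it encodes each plan by auxiliary signals that obey no differential equation, switches those signals, and decodes the result. The next theorem, proved in Appendix A, supplies the encoder and the decoder.

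**Theorem 4.2.** *Let Assumption 1 hold, with $\rho=0$ and $r\ge1$. There are finitely many causal, time-invariant, real-linear maps $\mathsf A_j$ from $\mathbf N$ to $\mathbb C^\nu$-valued signals, and $\mathsf B_j$ from $\mathbb C^\nu$-valued signals to $\mathbf N$, such that:*

- *(i) $\sum_j\mathsf B_j\mathsf A_jz=z$ for all $z\in\mathbf N$;*
- *(ii) $\|\mathsf A_jz\|_\infty\le\|z\|_\infty$ for all $j$ and all $z\in\mathbf N$;*
- *(iii) $\|\sum_j\mathsf B_j\psi_j\|_\infty\le\Gamma\max_j\|\psi_j\|_\infty$ for all signals $\psi_j$, where $\Gamma\lesssim r\log^4(2r)$.*

*Here $\mathbb C^\nu$ carries the Euclidean norm.*

The switching argument does not use (D2), so we state it for arbitrary offsets.

**Proposition 4.3.** *In the setting of Th. 4.2, let $\mathbf D$ carry equivalence relations satisfying (D1), and let $(\bar w_d)$ be arbitrary $\mathbb R^{n+m}$-valued signals. Suppose that for all $d,d'$ there are $z,z'\in\mathbf N$ such that*

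$$\|\bar w_d+z\|_\infty\le\gamma,\qquad\|\bar w_{d'}+z'\|_\infty\le\gamma,\qquad z=z'\text{ on }[0,t]\text{ whenever }d\sim_td'. \tag{4}$$

*Then there is a family $(\hat z_d)$ in $\mathbf N$ such that $\|\bar w_d+\hat z_d\|_\infty\le(1+4\Gamma)\gamma$ for all $d$, and $\hat z_d=\hat z_{d'}$ on $[0,t]$ whenever $d\sim_td'$.*

*Proof.* For each $d$, fix a plan $z_d\in\mathbf N$ with $\|\bar w_d+z_d\|_\infty\le\gamma$. Given $d\sim_td'$, take $z,z'$ as in (4). The trajectory $(z_d-z)-(z_{d'}-z')$ belongs to $\mathbf N$, has norm at most $4\gamma$, and equals $z_d-z_{d'}$ on $[0,t]$. Causality of $\mathsf A_j$ and (ii) give

$$|\mathsf A_jz_d-\mathsf A_jz_{d'}|\le4\gamma\quad\text{a.e. on }[0,t]. \tag{5}$$

Well-order $\mathbf D$ and let $g(d,t)$ be the least scenario that is $\sim_t$-equivalent to $d$. By (D1), $g(d,\cdot)$ is nondecreasing, so its level sets are intervals. There are countably many of them, since picking one point in each gives a well-ordered subset of $\mathbb R$. Hence

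$$\psi_{j,d}(t):=(\mathsf A_jz_{g(d,t)})(t)$$

is measurable. Applying (5) on each of these intervals gives $\|\psi_{j,d}-\mathsf A_jz_d\|_\infty\le4\gamma$.

Set $\hat z_d:=\sum_j\mathsf B_j\psi_{j,d}$. By (i) and (iii), $\|\hat z_d-z_d\|_\infty\le4\Gamma\gamma$. If $d\sim_td'$, then $g(d,\cdot)=g(d',\cdot)$ on $[0,t]$, and causality of the $\mathsf B_j$ gives $\hat z_d=\hat z_{d'}$ there. ∎

*Proof of Th. 4.1.* We first remove static redundancy. Let $\mathcal K=\operatorname{Ker}B\cap\operatorname{Ker}D$. Restrict inputs to $\mathcal K^\perp$ and replace $\mathcal U$ by its orthogonal projection onto $\mathcal K^\perp$. Projecting an input changes neither state nor output, and does not increase the norm. Conversely, lift $u\in\mathcal K^\perp$ to the element of $u+\mathcal K$ with least $\mathcal U$-norm, breaking ties by the Euclidean norm. This lift is a static, norm-preserving Borel map. Both margins are therefore unchanged, as is $r$, and we may assume $\rho=0$.

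We may also assume $\kappa_2<\infty$. If $r=0$, then $\mathbf N=\{0\}$. By Lem. 2.1, each output has a single trajectory and these trajectories form a causal allocator, so $\kappa=\kappa_2$.

If $r\ge1$, let $\gamma>\kappa_2$ and $\bar w_d:=\bar w[y_d]$. By Lem. 2.1 and (D2), a causal allocator for $\{d,d'\}$ of norm at most $\gamma$ provides $z,z'$ satisfying (4). Prop. 4.3 then gives a causal allocator $(\bar w_d+\hat z_d)$ of norm at most $(1+4\Gamma)\gamma$. Let $\gamma$ decrease to $\kappa_2$. ∎

### 4.2. How large must the factor be?

**Proposition 4.4.** *For each $r\ge1$ and $0<\varepsilon<1$, there are a system satisfying Assumption 1 with $\dim\mathcal R=r$ and a demand of $2^r$ admissible outputs, without preview, such that $\kappa_2\le2$ and $\kappa\ge r/(1+2r^2\varepsilon)$. Hence the factor in Th. 4.1 cannot be smaller than $r/2$.*

*Proof.* Let $x=(\xi,q)\in\mathbb R^r\times\mathbb R^r$, with $\dot x=u$, $y=q-\xi$ and $x_0=0$. Then $\mathcal R=\{q=\xi\}$. Impose

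$$|\xi_j|\le1,\qquad \sum_j|q_j|\le1,\qquad|\dot\xi_j|\le\varepsilon^{-j},\qquad|\dot q_j|\le\varepsilon^{-r-1}.$$

Consider consecutive stages $j=1,\dots,r$, each made of a *wait* of length $\varepsilon^j$ followed by a *ramp* of length $\varepsilon^{r+1}$. For $d\in\{\pm1\}^r$, the $j$-th component of $y_d$ goes linearly from $0$ to $-d_j$ during ramp $j$ and is constant otherwise.

Each $y_d$ is admissible. During wait $j$, move $\xi_j=q_j$ linearly from $0$ to $d_j$. During ramp $j$, bring $q_j$ back to $0$.

Suppose that $d$ and $d'$ first differ at index $j$. Modify both plans by taking $\xi_j\equiv0$ and $q_j=y_j$. They now coincide until ramp $j$ starts, and their norms are at most $2$. Thus $\kappa_2\le2$.

Finally, take a causal allocator of norm at most $\lambda$. The value of $\xi_j$ at the start of ramp $j$ depends only on $d_1,\dots,d_{j-1}$. Choose the signs successively so that $d_j\xi_j\le0$ at that instant. The time then left until the end of stage $r$ is at most $2r\varepsilon^{j+1}$. At the end of that stage, $|q_j|=|\xi_j-d_j|\ge1-2r\varepsilon\lambda$ for every $j$. Summing gives $\lambda\ge r(1-2r\varepsilon\lambda)$. ∎

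### 4.3. Measurement feedback

Consider a plant $\dot x=Ax+Bu+e_1$ with $B$ injective and with measurement $Hx+e_2$. A scenario is a triple $d=(x_0,e_1,e_2)$. Write $d\sim_td'$ when the measurements obtained with $u=0$ coincide on $[0,t]$. This is the information available to a controller, which can subtract its own contribution from the measurement. A *strategy* is a family of inputs $(u_d)$ such that $u_d=u_{d'}$ on $[0,t]$ whenever $d\sim_td'$.

**Corollary 4.5.** *Let Assumption 1 hold and let $\mathbf D$ be any set of such scenarios. If every pair in $\mathbf D$ admits a strategy satisfying (2), then $\mathbf D$ admits a strategy satisfying (2) with both sets dilated by $c\,n\log^4(2n)$, where $c$ is an absolute constant.*

*Proof.* Apply Prop. 4.3 with $C=0$ and $D=0$, so that $\rho=0$ and $1\le r\le n$. Take $\bar w_d=(x_d,0)$, where $x_d$ is the state obtained with $u=0$. ∎

## 5. The family of all admissible outputs

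Let $x_0=0$ and let $\mathbf D_T$ be the demand made of all admissible outputs, with preview $T\ge0$. Then $\kappa(\mathbf D_T)$ is the dilation that a real-time allocator needs in order to deliver everything that is feasible with hindsight. Define

$$\mathcal P_T:=\{x(t):\ t\ge0,\ (x,u)\text{ is admissible from the origin, }y=0\text{ on }[0,t+T]\},$$

$$\mathcal F:=\{\xi\in\mathcal R:\ \text{some admissible trajectory from }\xi\text{ has zero output}\}.$$

The set $\mathcal P_T$ collects the states that can be reached without the allocator seeing anything. The set $\mathcal F$ collects those from which the motion can stay invisible forever. Both are convex and symmetric; for $\mathcal P_T$, note that a trajectory may wait at the origin. Define

$$h_T:=\inf\{\lambda>0:\mathcal P_T\subseteq\lambda\mathcal F\}.$$

This index is finite. Indeed, $\mathcal P_T\subseteq\mathcal X\cap\mathcal R$ is bounded, and $\mathcal F$ is a neighborhood of the origin in $\mathcal R$ because (3) is controllable.

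**Theorem 5.1.** *Under Assumption 1, with $r\ge1$, one has $|\kappa_2(\mathbf D_T)-h_T|\le1$. Consequently,*

$$h_T-1\le\kappa(\mathbf D_T)\le c\,r\log^4(2r)\,(h_T+1).$$

*Proof.* Let $w=(x,u)$ be admissible, with output $y$ vanishing on $[0,t+T]$. Then $-y$ is admissible and $y\sim_t-y$. For $\lambda>\kappa_2$, let $(w_+,w_-)$ be a causal allocator for this pair, of norm at most $\lambda$. The trajectory $w-(w_+-w_-)/2$ has zero output, has norm at most $1+\lambda$, and equals $w$ on $[0,t]$. Hence $x(t)\in(1+\lambda)\mathcal F$, which proves $h_T\le1+\kappa_2$.

Conversely, let $w,w'$ be admissible with distinct outputs $y,y'$. If $y\not\sim_0y'$, these trajectories already form a causal allocator. Otherwise, let $t$ be the largest time with $y\sim_ty'$. The trajectory $(w-w')/2$ is admissible and its state at time $t$ lies in $\mathcal P_T$. For $\lambda>h_T$, its restriction to $[0,t]$ therefore extends to some $z\in\mathbf N$ of norm at most $\lambda$ after time $t$. The trajectories $w-z$ and $w'+z$ produce $y$ and $y'$. They both equal $(w+w')/2$ on $[0,t]$, and their norms are at most $1+\lambda$. Hence $\kappa_2\le1+h_T$. The last claim follows from Th. 4.1. ∎

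**Example 5.2** (Ex. 1.1 continued). Here $r=1$ and $\mathcal F=[-\varepsilon,\varepsilon]$. Every point of $[-1,1]$ can be reached with zero output and can be held by $u_b$. From $x>\varepsilon$, the output can stay at zero for a time $T$ iff $\varepsilon+(x-\varepsilon)e^T\le1$. Thus $h_T=1+(1/\varepsilon-1)e^{-T}$. By Th. 5.1, the causal margin stays bounded as $\varepsilon\to0$ iff the preview satisfies $T\ge\log(1/\varepsilon)-O(1)$.

## 6. Conclusions

Under Assumption 1, redundancy that leaves the state unchanged can be used in real time at no cost. Redundancy that moves the state can have an arbitrarily large cost, even for $r=1$. Up to a factor $O(r\log^4(2r))$, this cost is always witnessed by two scenarios, whatever the plant and the demand.

Three limitations remain. The optimal factor lies between $r/2$ and $c\,r\log^4(2r)$, and we do not know whether a logarithm is needed. Symmetry of the constraints is used throughout. Finally, the allocator establishes what is achievable rather than a ready implementation. It needs exact knowledge of the past output, plans for the guessed scenarios, a well-ordering of the demand, and filters that are in general not rational.

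## Appendix A. Proof of Th. 4.2

### A.1. The analytic ingredient

Let $\mathbf W$ be the Wiener class of matrix functions

$$M(\omega)=M(\infty)+\int_{\mathbb R}\check M(t)e^{-i\omega t}dt,\qquad\|M\|_{\mathbf W}:=|M(\infty)|+\int_{\mathbb R}|\check M(t)|\,dt<\infty .$$

It is closed under products, and the pointwise adjoint $M^*$ has the same norm as $M$. An element $M$ acts on bounded signals by convolution, written $M*\psi$, with peak gain at most $\|M\|_{\mathbf W}$. Let $\mathbf W_+$ be the causal subclass, for which $\check M$ vanishes at negative times. Its elements act on all signals. For $\alpha>0$ and $\theta\in\mathbb R$, set

$$b_{\alpha,\theta}(\omega):=\frac{\alpha}{\alpha+i(\omega-\theta)}\in\mathbf W_+ .$$

**Proposition A.1.** *Let $\bar D$ be an isometry from $\mathbb C^\nu$ into a finite-dimensional Hilbert space, with $\nu\le r$. Let*

$$\Theta=W_1\cdots W_r\bar D,\qquad W_k=I-2b_ka_ka_k^*,\qquad b_k:=b_{\alpha_k,\omega_k}, \tag{6}$$

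*where the $a_k$ are unit vectors, $\omega_k\in\mathbb R$ and $\alpha_1\ge\dots\ge\alpha_r>0$. There are $\nu\times\nu$ functions $G_j,G_j'\in\mathbf W_+$, $1\le j\le r$, such that*

$$\sum_jG_jG_j'=I,\qquad\sum_j\|\Theta G_j\|_{\mathbf W}^2+\sum_j\|G_j'\Theta^*\|_{\mathbf W}^2\lesssim r\log^4(2r).$$

The proof is given in Appendix B. Note that each $W_k(\omega)$ is unitary, so $\Theta^*\Theta=I$.

### A.2. A filter bank for each Euclidean structure

Signals in $\mathbf N$ take their values in $\mathcal E:=\{(\xi,F\xi+Lv):\xi\in\mathcal R,\ v\in\mathbb R^\nu\}$. Let $\mathcal B$ be the unit ball of the dual of $(\mathcal E,\|\cdot\|)$. Fix a probability measure $\mu$ with full support on $\mathcal B$. On the complexification of $\mathcal E$, define the Hilbert norm

$$|e|^2:=\int_{\mathcal B}|f(e)|^2d\mu(f).$$

For real $e$, one has $|e|\le\|e\|$.

In the complexified system (3), $|z|^2$ is a positive definite form in $(\xi,v)$. Let $P>0$ be the stabilizing solution of the associated Riccati equation. Completion of squares gives a regular feedback transformation, with new input $\varphi\in\mathbb C^\nu$, such that

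$$\dot\xi=\bar A\xi+\bar B\varphi,\qquad z=\bar C\xi+\bar D\varphi,\qquad\tfrac{d}{dt}(\xi^*P\xi)+|z|^2=|\varphi|^2,$$

with $\bar A$ Hurwitz. By Schur's theorem, choose coordinates in which $P=I$ and $\bar A$ is upper triangular, with diagonal entries $-\alpha_k+i\omega_k$ ordered by nonincreasing $\alpha_k$. The energy identity then reads

$$\bar A+\bar A^*+\bar C^*\bar C=0,\qquad\bar B=-\bar C^*\bar D,\qquad\bar D^*\bar D=I .$$

The columns $c_k$ of $\bar C$ therefore satisfy $|c_k|^2=2\alpha_k$ and $\bar A_{kl}=-c_k^*c_l$ for $k<l$. So $I-\bar C(i\omega I-\bar A)^{-1}\bar C^*$ is the series connection $W_1\cdots W_r$, with $a_k=c_k/|c_k|$. The transfer matrix $\Theta$ from $\varphi$ to $z$ thus has the form (6), which is its classical Blaschke–Potapov factorization.

Take $G_j,G_j'$ from Prop. A.1 and let $\lambda_j:=\|G_j'\Theta^*\|_{\mathbf W}$. Discard the indices with $\lambda_j=0$, for which $G_j'=0$. For $z=\Theta*\varphi\in\mathbf N$, define

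$$\mathsf A_jz:=\lambda_j^{-1}G_j'*\varphi,\qquad\mathsf B_j\psi:=\lambda_j\operatorname{Re}\big((\Theta G_j)*\psi\big).$$

These maps are causal, $\mathsf B_j$ takes its values in $\mathbf N$, and (i) follows from $\sum G_jG_j'=I$. If $z$ is bounded, so is $\varphi$, which is a static linear function of $z$. Then $G_j'*\varphi=(G_j'\Theta^*)*z$, which gives (ii).

Call a continuous function $\beta\ge0$ on $\mathcal B$ a *profile* if some bank satisfying (i) and (ii) obeys

$$\Big\|f\Big(\sum_j\mathsf B_j\psi_j\Big)\Big\|_\infty\le\beta(f)\max_j\|\psi_j\|_\infty\qquad\text{for all }f\in\mathcal B\text{ and all }\psi_j .$$

The bank just built has the profile $\beta(f)=\sum_j\lambda_j\|f\Theta G_j\|_{\mathbf W}$. For a linear map $M$ from $\mathbb C^\nu$ into the complexified $\mathcal E$, one has $\int|fM|^2d\mu=|M|^2$, hence $\int|fM|\,d\mu\le|M|$. By Cauchy–Schwarz and Prop. A.1,

$$\int\beta\,d\mu\le\sum_j\|G_j'\Theta^*\|_{\mathbf W}\|\Theta G_j\|_{\mathbf W}\le\Gamma_0, \tag{7}$$

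where $\Gamma_0\lesssim r\log^4(2r)$ does not depend on $\mu$.

### A.3. Elimination of the measure

We conclude by a standard separation argument. Profiles form a convex set: given two banks, keep all their maps $\mathsf A_j$ and weight their maps $\mathsf B_j$ by $\theta$ and $1-\theta$ respectively.

Suppose that this set is disjoint from the open convex set of continuous functions with maximum less than $3\Gamma_0$. The Hahn–Banach theorem separates the two sets by a nonzero measure $\mu_1$. This measure is positive, because the second set is stable under subtraction of nonnegative functions. Once $\mu_1$ is normalized, $\int\beta\,d\mu_1\ge3\Gamma_0$ for every profile.

Let $\mu$ be the average of $\mu_1$ and a probability measure with full support. Then $\int\beta\,d\mu\ge3\Gamma_0/2$ for every profile, which contradicts (7). Some profile is therefore bounded by $\Gamma:=3\Gamma_0$, and (iii) follows. ∎

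## Appendix B. A causal partition of unity

This appendix proves Prop. A.1. The trivial partition $G_1=G_1'=I$ gives only $O(r^2)$, because the impulse response of $\Theta$ may occupy $r$ separate time scales. We construct pieces that each occupy $O(\log^2(2r))$ dyadic time scales, up to a bounded remainder, while their total complexity stays nearly linear in $r$. Analytic partitions of unity are a familiar tool in Hardy space theory, see e.g. [14]. The one needed here is matrix-valued and is controlled in the Wiener norm.

Throughout,

$$N:=2r,\qquad\ell:=\log N,\qquad\Lambda:=N^{12}.$$

### B.1. Classical estimates

For $\eta>0$, let $\Delta M(\omega):=M(\omega+\eta)-M(\omega)$ and define

$$\Omega_M(\eta):=\eta^{-1/2}\|\Delta M\|_{L^2},\qquad[M]^2:=\int_0^\infty\Omega_M(\eta)^2\,\frac{d\eta}\eta .$$

Then $[\cdot]$ is a seminorm. By Plancherel's theorem, $\|\Delta M\|_{L^2}^2=2\pi\int|e^{-i\eta t}-1|^2|\check M(t)|^2dt$. Cauchy–Schwarz gives $\int_{1\le\eta|t|\le2}|\check M|\lesssim\Omega_M(\eta)$. Integrating against $d\eta/\eta$ yields Bernstein's inequality

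$$\|M\|_{\mathbf W}\lesssim|M(\infty)|+\int_0^\infty\Omega_M(\eta)\,\frac{d\eta}\eta . \tag{8}$$

Plancherel's theorem also gives $[M]^2=2\pi^2\int|t|\,|\check M(t)|^2dt$. For causal $M$, the last integral is the squared Hilbert–Schmidt norm of the Hankel operator. That operator has rank equal to the McMillan degree and norm at most $\sup|M|_{\rm op}$. Hence

$$[M]^2\lesssim\deg M\qquad\text{if $M$ is stable, rational and }\sup|M|_{\rm op}\le1. \tag{9}$$

Finally, $b=b_{\alpha,\theta}$ satisfies

$$|b|\le\min\Big(1,\frac{\alpha}{|\omega-\theta|}\Big),\quad|b'|\le\min\Big(\frac1\alpha,\frac\alpha{|\omega-\theta|^2}\Big),\quad\|b\|_{L^2}^2\lesssim\alpha,\quad\|b'\|_{L^2}^2\lesssim\frac1\alpha . \tag{10}$$

Thus $\Omega_b(\eta)\lesssim\min(\eta/\alpha,\alpha/\eta)^{1/2}$, and for $Q\ge1$,

$$\int_{\eta\notin[\alpha/Q,\,\alpha Q]}\Omega_b(\eta)\,\frac{d\eta}\eta\lesssim Q^{-1/2}. \tag{11}$$

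### B.2. Construction

Build a binary tree with root $\{1,\dots,r\}$. Each interval $J$ with at least two elements is a *node*. It is split into its first half $J^+$, rounded up, and the remainder $J^-$. The depth is at most $\log_2N$. Set $\delta_J:=\alpha_{\min J^-}$, so that

$$\alpha_k\ge\delta_J\ \text{ for }k\in J^+,\qquad\alpha_k\le\delta_J\ \text{ for }k\in J^- . \tag{12}$$

We define two functions $\mathsf S_J,\mathsf C_J$ for each node, starting from the root. For $l\in J^-$, let $P_{J,l}$ be the product of the matrices $\mathsf C_K(\omega_l)$ over the nodes $K$ with $J\subseteq K^-$, larger nodes being on the left. Let $P'_{J,l}$ be the product of the same matrices in reverse order. Empty products equal $I$. Define

$$e_{J,l}:=P_{J,l}^*\bar D^*a_l,\qquad e'_{J,l}:=P'_{J,l}\bar D^*a_l,$$

$$Z_J:=\sum_{l\in J^-}b_{\delta_J,\omega_l}\big(e_{J,l}e_{J,l}^*+e'_{J,l}(e'_{J,l})^*\big),\qquad V_J:=\frac1{\log\Lambda}\int_\Lambda^{\Lambda^2}(I+\sigma Z_J)^{-1}\frac{d\sigma}\sigma,$$

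$$\mathsf S_J:=\sin\big(\tfrac\pi2V_J\big),\qquad\mathsf C_J:=\cos\big(\tfrac\pi2V_J\big).$$

The filter $V_J$ is a notch for the poles indexed by $J^-$, in their own directions.

As a function of $s=i\omega$, $Z_J$ is stable and satisfies $Z_J+Z_J^*\ge0$ in the closed right half-plane. Each $(I+\sigma Z_J)^{-1}$ is therefore a stable rational contraction, of degree at most $2\,\#J^-\le\#J$. Consequently $V_J,\mathsf S_J,\mathsf C_J$ belong to the Banach algebra $\mathbf W_+$, and (9) gives

$$|V_J|_{\rm op}\le1,\qquad[V_J]^2\lesssim\#J. \tag{13}$$

Also $V_J(\infty)=\mathsf S_J(\infty)=I$ and $\mathsf C_J(\infty)=0$.

For $1\le j\le r$, let $G_j$ be the product over the nodes $J\ni j$, larger nodes being on the left, of $\mathsf S_J$ if $j\in J^+$ and of $\mathsf C_J$ if $j\in J^-$. Let $G_j'$ be the product of the same factors in reverse order. Since $\mathsf S_J^2+\mathsf C_J^2=I$, induction from the leaves gives $\sum_jG_jG_j'=I$.

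### B.3. Properties of the factors

*Products remain bounded.* One has $V_J=\chi(Z_J)$, where

$$\chi(\zeta)=\frac{\log(\zeta+\Lambda^{-1})-\log(\zeta+\Lambda^{-2})}{\log\Lambda}.$$

For $\operatorname{Re}\zeta\ge0$, $|\operatorname{Im}\chi(\zeta)|\le\pi/(24\ell)$. Therefore

$$|\sin\tfrac\pi2\chi|^2+|\cos\tfrac\pi2\chi|^2=\cosh(\pi\operatorname{Im}\chi)\le\exp(0.1/\ell^2).$$

We use the matrix-valued von Neumann inequality [15], in the form obtained by the Cayley transform. If $Z+Z^*\ge0$ and $\Phi$ is a matrix function holomorphic near the closed right half-plane and at infinity, then $|\Phi(Z)|_{\rm op}\le\sup_{\operatorname{Re}\zeta\ge0}|\Phi(\zeta)|_{\rm op}$. It gives

$$\big|[\,\mathsf S_J\ \ \mathsf C_J\,]\big|_{\rm op}^2\le\exp(0.1/\ell^2). \tag{14}$$

The product of these norm bounds over at most $\log_2N$ levels is less than $2$. In particular, the operator norms of $G_j$, $P_{J,l}$ and $P'_{J,l}$, and the lengths of $e_{J,l}$ and $e'_{J,l}$, are at most $2$.

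*Lipschitz bounds.* By their power series, $\sin(\frac\pi2V)$ and $\cos(\frac\pi2V)$ are $4$-Lipschitz functions of a contraction $V$, in both matrix norms. Similarly, $|e^*\mathsf S_J|\le3|e^*V_J|$ for every vector $e$. The resolvent identity gives, for $\omega,\omega'\in\mathbb R\cup\{\infty\}$,

$$|V_J(\omega)-V_J(\omega')|\lesssim\Lambda^2\sum_{l\in J^-}|b_{\delta_J,\omega_l}(\omega)-b_{\delta_J,\omega_l}(\omega')|. \tag{15}$$

The same bound thus holds for $\mathsf S_J$ and $\mathsf C_J$.

*Notch property.* Let $l\in J^-$ and $|\omega-\omega_l|\le\delta_J$. Then $Z_J+Z_J^*\ge e_{J,l}e_{J,l}^*$ at $\omega$. For a unit vector $v$ and $q=(I+\sigma Z_J(\omega))^{-1}v$,

$$\sigma|e_{J,l}^*q|^2\le2\operatorname{Re}\,q^*(I+\sigma Z_J)q=2\operatorname{Re}\,q^*v\le2 .$$

Averaging over $\sigma\in[\Lambda,\Lambda^2]$ gives

$$|a_l^*\bar DP_{J,l}\,\mathsf S_J(\omega)|=|e_{J,l}^*\mathsf S_J(\omega)|\lesssim\Lambda^{-1/2}=N^{-6}. \tag{16}$$

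### B.4. Total complexity

**Lemma B.1.** $\sum_j[\Theta G_j]^2\lesssim r\ell^2$.

*Proof.* The block row $\mathbf G=[G_1\ \cdots\ G_r]$ is a product $M_0M_1\cdots$ with one factor per level of the tree. The matrix $M_i$ is block diagonal. It has a block $[\mathsf S_J\ \mathsf C_J]$ for each node of level $i$, and an identity block for each leaf already reached. Nodes of a given level are disjoint, so (13) and the Lipschitz property give $[M_i]^2\lesssim r$. Also $[\Theta]^2\lesssim r$ by (9).

By telescoping and (14), $|\Delta(\Theta\mathbf G)|\le2|\Delta\Theta|+2\sum_i|\Delta M_i|$. Hence $[\Theta\mathbf G]\lesssim\ell\sqrt r$. It remains to note that $[\Theta\mathbf G]^2=\sum_j[\Theta G_j]^2$. ∎

### B.5. Each piece occupies few time scales

Fix $j$ and write $G=G_j$. The *marked scales* are $\alpha_j$ and the numbers $\delta_J$ with $J\ni j$. Let $\mathcal H$ be the union of the intervals $[N^{-66}\delta,N^{66}\delta]$ over the marked scales $\delta$. Then

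$$\int_{\mathcal H}\frac{d\eta}\eta\lesssim\ell^2. \tag{17}$$

Call an index $k$ *far* if $\alpha_k\notin[N^{-64}\delta,N^{64}\delta]$ for every marked scale $\delta$. Define the row function

$$R_k:=a_k^*W_{k+1}\cdots W_r\bar DG,$$

which satisfies $|R_k|\le2$. Let $\mathcal I_k:=\{\omega:|\omega-\omega_k|\le N^3\alpha_k\}$, and let $\langle M\rangle_k$ be the root mean square of $|M|_{\rm op}$ over $\mathcal I_k$. The next lemma says that $G$ screens off the far poles.

**Lemma B.2.** *If $k$ is far, then $\langle R_k\rangle_k\lesssim N^{-5}$.*

*Proof.* Let $K$ be any node containing both $j$ and $k$.

If $k\in K^+$, then $\delta_K<N^{-64}\alpha_k$ by (12). Using (15) with $\omega'=\infty$ and the $L^2$ bound in (10),

$$\langle\mathsf S_K-I\rangle_k+\langle\mathsf C_K\rangle_k\lesssim\Lambda^2r(\delta_K/\alpha_k)^{1/2}\le N^{-7}. \tag{18}$$

If $k\in K^-$, then $\delta_K>N^{64}\alpha_k$. Using (15) and the derivative bound in (10),

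$$|\mathsf C_K(\omega)-\mathsf C_K(\omega')|\lesssim\Lambda^2rN^{-58}\le N^{-7}\qquad\text{if }|\omega-\omega'|\le2N^6\alpha_k. \tag{19}$$

Since $\alpha_j$ is marked, $k\ne j$. Let $J$ be the smallest node containing both indices. If $k\in J^+$, then $j\in J^-$. In this case $\mathsf C_J$ is a factor of $G$, and (18) proves the lemma.

Assume now that $k\in J^-$ and $j\in J^+$. The identity

$$W_{k+1}\cdots W_r=I+\sum_{l>k}W_{k+1}\cdots W_{l-1}(W_l-I)$$

gives

$$|R_k|\le|a_k^*\bar DG|+2\sum_{l>k}|b_l|\,|a_l^*\bar DG|. \tag{20}$$

It suffices to show that each term has root mean square $\lesssim N^{-6}$ on $\mathcal I_k$. Recall that $\alpha_l\le\alpha_k$ for $l>k$. If $\alpha_l\le N^{-12}\alpha_k$, or if $|\omega_l-\omega_k|\ge N^6\alpha_k$, then $\langle b_l\rangle_k\lesssim N^{-6}$ by (10).

The remaining indices $l\ge k$, which include $k$ itself, satisfy

$$\alpha_l>N^{-12}\alpha_k,\qquad|\omega-\omega_l|\le2N^6\alpha_k\le\delta_J\quad\text{for all }\omega\in\mathcal I_k .$$

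Such an index belongs to $J^-$. Otherwise $l>\max J$, so there is a node $K$ with $J\subseteq K^+$ and $l\in K^-$. This would give $\alpha_l\le\delta_K<N^{-64}\alpha_k$, a contradiction.

Write $G=\Pi\,\mathsf S_J\,\Pi'$, where $\Pi$ collects the factors of the nodes strictly containing $J$. Replace in $\Pi$ each $\mathsf S_K(\omega)$ by $I$ and each $\mathsf C_K(\omega)$ by $\mathsf C_K(\omega_l)$. The result is $P_{J,l}$. There are fewer than $N$ factors, so (14), (18) and (19) give $\langle\Pi-P_{J,l}\rangle_k\lesssim N^{-6}$. Together with (16), this yields $\langle a_l^*\bar DG\rangle_k\lesssim N^{-6}$. Summing in (20) concludes the proof. ∎

**Lemma B.3.** $\displaystyle\int_{\eta\notin\mathcal H}\Omega_{\Theta G}(\eta)\,\frac{d\eta}\eta\lesssim1$.

*Proof.* Telescope the product $W_1\cdots W_r\bar DG$, evaluating the factors to the left of each difference at $\omega+\eta$ and those to its right at $\omega$. This gives

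$$|\Delta(\Theta G)|\le|\Delta G|+2\sum_k|\Delta b_k|\,|R_k|. \tag{21}$$

By (14) and (15), $|\Delta G|\lesssim\Lambda^2\sum_{J\ni j}\sum_{l\in J^-}|\Delta b_{\delta_J,\omega_l}|$. By (11) with $Q=N^{66}$, this term contributes $\lesssim\Lambda^2N^2N^{-33}\le1$ to the integral.

Now fix $k$ and set $E_k(\eta):=\eta^{-1/2}\|R_k\,\Delta b_k\|_{L^2}$. Since $|R_k|\le2$, (11) shows that the integral of $E_k\,d\eta/\eta$ outside $[N^{-2}\alpha_k,N^2\alpha_k]$ is $\lesssim1/N$. If $k$ is not far, this interval lies in $\mathcal H$ and nothing more is needed.

If $k$ is far, let $\eta$ belong to this interval. On $\mathcal I_k$, use $|\Delta b_k|\le2$ and Lem. B.2. Outside $\mathcal I_k$, one has $|\omega-\omega_k|\ge2\eta$, so $|\Delta b_k|\lesssim\eta\alpha_k/|\omega-\omega_k|^2$ by (10). Therefore

$$E_k(\eta)^2\lesssim\frac{N^3\alpha_k\,N^{-10}}\eta+\frac{\eta\,\alpha_k^2}{(N^3\alpha_k)^3}\lesssim N^{-5}.$$

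The interval has logarithmic length $4\ell$, so it contributes $\lesssim\ell N^{-5/2}\lesssim1/N$.

Each of the $r$ terms of the sum in (21) thus contributes $\lesssim1/N$. ∎

### B.6. Proof of Prop. A.1

Apply (8), using Cauchy–Schwarz and (17) on $\mathcal H$, and Lem. B.3 on its complement:

$$\|\Theta G_j\|_{\mathbf W}\lesssim|\bar DG_j(\infty)|+\ell\,[\Theta G_j]+1 .$$

One has $G_1(\infty)=I$ and $G_j(\infty)=0$ for $j>1$, while $|\bar D|^2=\nu\le r$. Squaring, summing and using Lem. B.1 gives

$$\sum_j\|\Theta G_j\|_{\mathbf W}^2\lesssim r\ell^4 .$$

For the second sum, note that $\|G_j'\Theta^*\|_{\mathbf W}=\|\Theta(G_j')^*\|_{\mathbf W}$. The function $(G_j')^*$ is obtained from $G_j$ by replacing each factor by its adjoint, without changing their order. Estimates (13) and (15) are invariant under adjoints. The proofs of (14) and (16) apply equally to $Z_J^*$, which has the same Hermitian part as $Z_J$. In particular, using $e'_{J,l}$ in place of $e_{J,l}$ gives

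$$|a_l^*\bar D(P'_{J,l})^*\,\mathsf S_J(\omega)^*|\lesssim N^{-6}\qquad\text{for }l\in J^-,\ |\omega-\omega_l|\le\delta_J .$$

The matrix $(P'_{J,l})^*$ is precisely the one obtained by freezing the adjoint factors in the proof of Lem. B.2. Lemmas B.1–B.3 use only these estimates on the factors, and not their causality. They therefore hold for $(G_j')^*$, and

$$\sum_j\|G_j'\Theta^*\|_{\mathbf W}^2\lesssim r\ell^4 .$$

This completes the proof of Prop. A.1. ∎
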